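# A descent method with convergent iterates for generalized variational inequalities with convex graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study generalized variational inequalities whose set-valued map has a closed and convex graph. For a bounded graph in a Hilbert space, we give a descent method that solves one strongly convex program per iteration. Under a weak monotonicity-type condition, and without lower semicontinuity, the whole sequence converges in norm to a solution and the gap is $o(1/k)$. The condition is also necessary for the method to succeed from every starting point. In $\mathbb{R}^n$, a variant with convergent iterates reduces the gap at a linear rate. Boundedness can be dropped in $\mathbb{R}^n$ if the feasible set has interior points or the map has bounded values. In that case, under the strict monotonicity-type assumption of Panicucci, Pappalardo and Passacantando, the method either detects unsolvability at its initialization or converges to a solution.

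**Keywords:** generalized variational inequality, graph-convex map, gap function, descent method, strong convergence.

## 1 Introduction

Let $H$ be a real Hilbert space, $K\subseteq H$ a nonempty set and $F:K\rightrightarrows H$ a map with nonempty values. A solution of the generalized variational inequality (GVI) is a pair $(x^*,u^*)$ with $x^*\in K$, $u^*\in F(x^*)$ and

$$\langle u^*,y-x^*\rangle\ge 0\qquad\forall\,y\in K.$$

Two assumptions are in force throughout.

(A1) *$K$ is closed and convex.*

(A2) *The graph $G=\{(x,u):x\in K,\ u\in F(x)\}$ is closed and convex.*

Panicucci, Pappalardo and Passacantando [19] studied this class for $H=\mathbb{R}^n$, motivated by traffic networks with interval-valued costs. They proposed an Armijo-type method for a regularized gap function. Their main result [19, Theorem 3.2] states that its cluster points solve GVI under three further assumptions.

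(A3) *For all $(x,u)\in G$ and $y\in K\setminus\{x\}$ there is $v\in F(y)$ with $\langle v-u,y-x\rangle>0$.*

(A4) *$G$ is bounded.*

(A5) *$F$ is lower semicontinuous on $K$.*

That theorem provides neither convergence of the sequence nor a rate.

The stronger conclusions that we know of for nonmonotone maps need other hypotheses. The nonstrict form of (A3) says that $-F$ is relaxed one-sided Lipschitz with constant zero [7]. For unconstrained inclusions, the method of [3, 20] converges linearly if (A3) holds with a positive modulus and $F$ is Lipschitz with constant less than twice that modulus. Combined relaxation methods [12] and the recent ellipsoid methods of [2, 22] rely on a Minty solution, that is, a point $x^*\in K$ with $\langle v,y-x^*\rangle\ge0$ for all $(y,v)\in G$. The results of [15] concern complementarity problems with polyhedral data.

We strengthen the theorem of [19] by means of a different descent method.

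- Under (A4), in any Hilbert space, we remove (A5) and replace (A3) with a weaker condition (B). The whole sequence $(x^k,u^k)$ converges in norm to a solution. The gap after $k$ iterations is $o(1/k)$ and at most $(\operatorname{diam}G)^2/(2k)$ (Theorem 3.1).
- Under (A4), condition (B) is necessary and sufficient for the method to succeed from every starting point (Theorem 3.2).
- In $\mathbb{R}^n$, if $\operatorname{int}K\ne\emptyset$ or $F$ has bounded values, we remove both (A4) and (A5). Under (A3), $n+1$ convex feasibility problems decide whether GVI is solvable, and if so they initialize a convergent run (Theorem 4.1).
- In $\mathbb{R}^n$, in each of these convergent cases, a variant retains convergence of the whole sequence and has gap $O(e^{-m/(20n)})$ after $m$ convex programs (Theorem 5.1).

An iteration costs more than in [19], since it solves a convex program over the graph that gains one linear constraint at each step. Subproblems are assumed to be solved exactly, and the rates refer to the gap. We make no new claim about the algorithm of [19] itself.

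Several ingredients are classical. Linearized gap functions were used in [15, 16], and cutting models with level constraints in [13]. Projecting a fixed point onto outer approximations to force strong convergence goes back to Haugazeau [11]; see [23] for nested sets and [1] for primal-dual pairs. In those convergence proofs, the cuts retain every solution. Here a cut may discard solutions, and the main point is that the cuts nevertheless remain consistent.

## 2 Gap functions and their linearizations

We write $z=(x,u)$, and likewise $\bar z=(\bar x,\bar u)$ and $z_i=(x_i,u_i)$. Put

$$\|z\|^2=\|x\|^2+\|u\|^2,\qquad q(z)=\langle u,x\rangle,$$

so that $q(z)\le\frac12\|z\|^2$. We use the gap function

$$g(z)=\sup_{y\in K}\langle u,x-y\rangle$$

(see [6]). It is lower semicontinuous, possibly infinite, and nonnegative on $G$. Its zeros in $G$ are the solutions of GVI. It dominates the regularized gap function of [19], so our bounds apply to that function too.

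For $\bar z\in G$ and $y\in K$, define

$$a(z;\bar z,y)=\langle u,\bar x-y\rangle+\langle\bar u,x-\bar x\rangle=\langle u,x-y\rangle-q(z-\bar z).$$

This function is continuous and affine in $z$. Hence

$$\ell(z;\bar z)=\sup_{y\in K}a(z;\bar z,y)=g(z)-q(z-\bar z)\tag{1}$$

is convex and lower semicontinuous in $z$. It is obtained from $g$ by linearizing the term $\langle u,x\rangle$ at $\bar z$, as in the definition of the Fitzpatrick function [8].

Our replacement for (A3) is the following.

(B) *For all $\bar z\in G$ and $y\in K$ there is $z\in G$ with $a(z;\bar z,y)\le0$.*

**Proposition 2.1.** Each of the following implies (B):

(a) assumption (A3), even with $\ge$ in place of $>$;

(b) for each $\bar z\in G$ there is a solution $z^*$ of GVI with $q(z^*-\bar z)\ge0$.

*Proof.* (a) If $y=\bar x$, take $z=\bar z$. Otherwise take $z=(y,v)\in G$ with $\langle v-\bar u,y-\bar x\rangle\ge0$. Then $a(z;\bar z,y)=-\langle v-\bar u,y-\bar x\rangle\le0$.

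(b) By (1), $a(z^*;\bar z,y)\le-q(z^*-\bar z)\le0$. □

Condition (B) implies neither the nonstrict form of (A3), nor (A5), nor the existence of a Minty solution.

**Example 2.1.** Let $K=[-1,1]^2$ and $F(x)=\{(x_2,0)\}$. Condition (b) holds with $x^*=(\bar x_1,0)$ and $u^*=0$. The map is single-valued and not monotone, so the nonstrict form of (A3) fails. There is no Minty solution, because for each $x\in K$ the product $y_2(y_1-x_1)$ is negative at some $y\in K$.

**Example 2.2.** Let $K\subset\mathbb{R}^2$ be the closed unit disc centered at $e=(1,0)$, and let $G$ be the convex hull of $K\times\{0\}$ and the point $(0,e)$. Since $q\ge0$ on $G$, condition (b) holds with $z^*=(0,0)$. We have $e\in F(0)$, while $F(y)=\{0\}$ at all other boundary points of $K$. Thus (A5) fails.

We now describe the sets used by the method. A finite nonempty family of pairs $(z_i,\eta_i)\in G\times[0,\infty)$ is called *admissible* if it has two properties. First,

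$$q(z_i-z_j)\ge-\eta_i-\eta_j\qquad\forall\,i,j.\tag{2}$$

Second, there is a finite nonempty set $Y\subseteq K$ such that

$$\{z\in G:\ a(z;z_i,y)\le c\quad\forall\,i,\ \forall\,y\in Y\}\ \text{ is bounded for every }c\in\mathbb{R}.\tag{3}$$

The *localization set* of the family is

$$C=\{z\in G:\ \ell(z;z_i)\le\eta_i\quad\forall\,i\}.$$

Under (A4), any single pair $(z^0,0)$ with $z^0\in G$ is an admissible family. Positive tolerances $\eta_i$ will be needed only in Section 4.

The averaging identity in the next proof is the one behind the extension theorems of Minty [17] and Debrunner and Flor [5]. Its use with tolerances resembles the transportation formula of [4].

**Theorem 2.1.** Assume (A1), (A2) and (B). The localization set $C$ of an admissible family is nonempty, bounded, closed and convex. For every $p\in C$, the family remains admissible when $(p,0)$ is added to it.

*Proof.* The set $C$ consists of the points of $G$ at which all the continuous affine functions

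$$h_{i,y}(z)=a(z;z_i,y)-\eta_i,\qquad y\in K,$$

are nonpositive. It is therefore closed and convex, and it is bounded by (3).

We first show that no finite convex combination of these functions is positive throughout $G$. Consider $h_j=h_{i_j,y_j}$, $j=1,\dots,m$, and weights $\lambda_j\ge0$ with sum one. By convexity,

$$\bar z=\sum_j\lambda_jz_{i_j}\in G,\qquad \bar y=\sum_j\lambda_jy_j\in K.$$

Expanding the definition of $a$ gives

$$\sum_j\lambda_jh_j(z)=a(z;\bar z,\bar y)-\Big[\sum_j\lambda_jq(z_{i_j})-q(\bar z)\Big]-\sum_j\lambda_j\eta_{i_j}.$$

Since $q$ is a quadratic form, (2) yields

$$\sum_j\lambda_jq(z_{i_j})-q(\bar z)=\frac12\sum_{j,l}\lambda_j\lambda_l\,q(z_{i_j}-z_{i_l})\ge-\sum_j\lambda_j\eta_{i_j}.$$

Thus $\sum_j\lambda_jh_j(z)\le a(z;\bar z,\bar y)$. By (B), the right-hand side is nonpositive at some $z\in G$.

Next, take any finite list $h_1,\dots,h_m$ of the functions $h_{i,y}$ that includes all those with $y\in Y$. Consider the convex set

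$$W=\{\xi\in\mathbb{R}^m:\ \text{some }z\in G\text{ satisfies }h_j(z)\le\xi_j\text{ for all }j\}.$$

This set is closed. Indeed, if $\xi^s\in W$ and $\xi^s\to\xi$, the corresponding points of $G$ are bounded by (3). A weak cluster point $z$ of these points belongs to $G$ and satisfies $h_j(z)\le\xi_j$ for all $j$.

If $0\notin W$, strict separation gives $\lambda\ne0$ with $\langle\lambda,\xi\rangle>0$ on $W$. Since $W+\mathbb{R}^m_+=W$, we have $\lambda\ge0$. After normalization, $\sum_j\lambda_jh_j$ is a convex combination that is positive throughout $G$, which we have excluded.

Hence each such finite system $h_j\le0$ has a nonempty solution set in $G$. These sets are weakly compact and have the finite intersection property. Their intersection $C$ is therefore nonempty.

Finally, let $p\in C$. By (1),

$$q(p-z_i)\ge g(p)-\eta_i\ge-\eta_i\qquad\forall\,i.$$

So the enlarged family satisfies (2). It satisfies (3) with the same set $Y$. □

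## 3 A descent method

By Theorem 2.1, we may choose any point $p$ of the current localization set, impose the cut $\ell(z;p)\le0$, and repeat indefinitely. By (1), every point that survives the cut satisfies

$$g(z)\le q(z-p)\le\tfrac12\|z-p\|^2.\tag{4}$$

It therefore suffices to choose successive points close to each other. We do so with the metric projection $\Pi_C$, which satisfies

$$\|z-\Pi_C(c)\|^2\le\|z-c\|^2-\|\Pi_C(c)-c\|^2\qquad\forall\,z\in C.\tag{5}$$

**Algorithm 1**

0. (Initialization) Choose $z^0\in G$ and an admissible family containing $(z^0,0)$. Let $C_0$ be its localization set. Set $p^0=z^0$ and $k=0$.

1. (Stopping test) If $g(z^k)=0$, stop.

2. (Projection and cut) Compute $p^{k+1}=\Pi_{C_k}(z^0)$ and set
$$C_{k+1}=\{z\in C_k:\ \ell(z;p^{k+1})\le0\}.$$

3. (Descent test) If $g(p^{k+1})<g(z^k)$, set $z^{k+1}=p^{k+1}$. Otherwise set $z^{k+1}=z^k$. Increase $k$ by one and go to step 1.

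**Theorem 3.1.** Assume (A1), (A2) and (B), and let an admissible initial family be given; under (A4), the pair $(z^0,0)$ suffices for any $z^0\in G$. Then Algorithm 1 is well defined and, for every $k\ge1$ that it reaches,

$$g(z^k)\le\frac{\|p^k-z^0\|^2}{2k}.\tag{6}$$

Either it stops at a solution of GVI, or $\{p^k\}$ and $\{z^k\}$ converge in norm to the same solution $z^*$. In the latter case,

$$\sum_{k=1}^\infty g(z^k)\le\sum_{k=1}^\infty g(p^k)\le\frac12\|z^*-z^0\|^2,\qquad \lim_{k\to\infty}k\,g(z^k)=0.\tag{7}$$

*Proof.* By Theorem 2.1 and induction, each $C_k$ is the localization set of an admissible family. It is thus nonempty, bounded, closed and convex, and the projections exist.

For $m\ge k\ge1$ we have $p^m\in C_{k-1}$, so (5) gives

$$\|p^m-p^k\|^2\le\|p^m-z^0\|^2-\|p^k-z^0\|^2.\tag{8}$$

This also holds for $k=0$. For every $k\ge0$, the cut $\ell(z;p^k)\le0$ is among the constraints of $C_k$. Hence (4) and (8) imply

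$$g(p^{k+1})\le\tfrac12\|p^{k+1}-z^0\|^2-\tfrac12\|p^k-z^0\|^2.$$

Summing, we obtain

$$\sum_{i=1}^kg(p^i)\le\tfrac12\|p^k-z^0\|^2.\tag{9}$$

Since $g(z^k)=\min_{0\le i\le k}g(p^i)$, inequality (6) follows.

If the algorithm stops, its last iterate is a zero of $g$ in $G$, hence a solution. Suppose that it does not stop. The numbers $\|p^k-z^0\|$ are nondecreasing by (8), and they are bounded because $C_0$ is bounded. They converge, so (8) shows that $\{p^k\}$ is a Cauchy sequence. Its limit $z^*$ belongs to $G$. By (9), $g(p^k)\to0$, and lower semicontinuity of $g$ gives $g(z^*)=0$.

Letting $k\to\infty$ in (9) proves the inequalities in (7). The sequence $\{g(z^k)\}_{k\ge1}$ is nonincreasing and summable, so $k\,g(z^k)\to0$.

Finally, $z^k=p^{i(k)}$ for a nondecreasing sequence of indices $i(k)$. Since $g(z^k)$ is positive and tends to zero, $i(k)\to\infty$. Thus $z^k\to z^*$. □

By Proposition 2.1, this theorem covers every problem in [19, Theorem 3.2]. For this method, its hypothesis (B) cannot be weakened.

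**Theorem 3.2.** Assume (A1), (A2) and (A4). The following are equivalent:

(i) condition (B) holds;

(ii) for every $z^0\in G$, Algorithm 1 initialized with the single pair $(z^0,0)$ is well defined, and it stops at or converges to a solution;

(iii) for every $z^0\in G$ there is a solution $z^*$ with $\langle u^*-u^0,x^*-x^0\rangle\ge0$.

*Proof.* Theorem 3.1 gives (i)$\Rightarrow$(ii), and Proposition 2.1 gives (iii)$\Rightarrow$(i). Assume (ii), and let $z^*$ be the solution obtained from $z^0$. Either $z^*=z^0$, or $z^*$ belongs to the closed set $C_0$. In both cases $q(z^*-z^0)\ge g(z^*)=0$, which is (iii). □

**Remark 3.1.** Let $\sigma_K$ be the support function of $K$. Step 2 minimizes $\|z-z^0\|^2$ over the fixed convex set $\{(z,s):z\in G,\ s\ge\sigma_K(-u)\}$, subject to one linear constraint for each member of the current family:

$$s+\langle u,x_i\rangle+\langle u_i,x-x_i\rangle\le\eta_i.$$

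If $K=\{y\in\mathbb{R}^n:Ay\le b\}$, the condition on $s$ means that $s\ge\langle b,\lambda\rangle$ for some $\lambda\ge0$ with $A^{\mathsf T}\lambda=-u$. If $G$ is also polyhedral, step 2 is a convex quadratic program.

## 4 Unbounded graphs

From now on $H=\mathbb{R}^n$. Boundedness of $G$ entered Theorem 3.1 only through the initial family. We now construct such a family without (A4).

Consider the convex cone

$$D=\Big\{d\in\mathbb{R}^n:\ \inf_{y\in K}\langle d,y\rangle>-\infty\Big\}.$$

We need two facts from [21, Theorem 8.4 and Corollary 14.2.1]. An unbounded closed convex set in finite dimension contains a half-line. Moreover, $K+r\subseteq K$ if and only if $\langle d,r\rangle\ge0$ for all $d\in D$.

Let $e_1,\dots,e_n$ be the standard basis and $e_{n+1}=-(e_1+\dots+e_n)$. For $i=1,\dots,n+1$, consider the convex feasibility problem

$$(x_i,u_i)\in G,\qquad t_i>0,\qquad u_i-t_ie_i\in D.\tag{10}$$

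If all these problems are feasible, let $z_1,\dots,z_{n+1}$ be the resulting points of $G$. Choose $z_{n+2}\in G$ with $x_{n+2}$ in the relative interior of $K$, and let $z_0=z^0\in G$ be arbitrary. Define the family

$$(z_0,0),\ (z_1,\eta),\ \dots,\ (z_{n+2},\eta),\qquad \eta=\max_{0\le i,j\le n+2}\big(-q(z_i-z_j)\big)\ge0.\tag{11}$$

**Theorem 4.1.** Assume (A1) and (A2), and suppose that $\operatorname{int}K\ne\emptyset$ or that $F$ has bounded values.

(a) If all the problems (10) are feasible, the family (11) is admissible. Under (B), all the conclusions of Theorem 3.1 then hold.

(b) Under (A3), GVI has a solution if and only if all the problems (10) are feasible. In that case Algorithm 1, initialized with (11) from any $z^0\in G$, stops at or converges to a solution.

*Proof.* (a) Property (2) follows from the choice of $\eta$. Let $L$ be the linear span of $K-K$. Choose a basis $\{b_l\}$ of $L$ with $x_{n+2}\pm b_l\in K$, and put

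$$Y=\{x_1,\dots,x_{n+1}\}\cup\{x_{n+2}\pm b_l\}_l.$$

Suppose that one of the sets in (3) is unbounded. It then contains a half-line $\{(x,u)+s(r,w):s\ge0\}$ with $(r,w)\ne0$. The functions $a(\cdot;z_i,y)$ are bounded above on this half-line, so

$$\langle w,x_i-y\rangle+\langle u_i,r\rangle\le0\qquad\forall\,i,\ \forall\,y\in Y.\tag{12}$$

Since $x+sr\in K$ for all $s\ge0$, we have $\langle d,r\rangle\ge0$ for all $d\in D$. For $1\le i\le n+1$, take $y=x_i$ in (12) and use (10) to obtain

$$0\ge\langle u_i,r\rangle\ge t_i\langle e_i,r\rangle.$$

The vectors $e_i$ span $\mathbb{R}^n$ and sum to zero, so $r=0$.

Taking $i=n+2$ and $y=x_{n+2}\pm b_l$ in (12) now gives $w\perp L$. Moreover, $u+sw\in F(x)$ for all $s\ge0$. The first fact forces $w=0$ if $\operatorname{int}K\ne\emptyset$, and the second does so if $F(x)$ is bounded. This contradiction proves (3).

(b) If the problems (10) are feasible, part (a) and Proposition 2.1 show that Algorithm 1 stops at or converges to a solution.

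Conversely, let $(x^*,u^*)$ be a solution, so that $u^*\in D$. The set $Q=F(K)-D$ is convex. Suppose that $0\notin\operatorname{int}Q$. Then there is $r\ne0$ with

$$\langle v-d,r\rangle\le0\qquad\forall\,v\in F(K),\ \forall\,d\in D.$$

Since $D$ is a cone containing $0$, it follows that $\langle v,r\rangle\le0$ on $F(K)$ and $\langle d,r\rangle\ge0$ on $D$. The latter implies $x^*+r\in K$. By (A3), some $v\in F(x^*+r)$ satisfies

$$\langle v,r\rangle>\langle u^*,r\rangle\ge0,$$

a contradiction. Hence $0\in\operatorname{int}Q$. For small $t>0$ every vector $te_i$ belongs to $Q$, which means that the problems (10) are feasible. □

**Remark 4.1.** Strictness in (A3) is needed for the criterion in (b). For $K=\mathbb{R}$ and $F\equiv\{0\}$, every point of $G$ is a solution, but the problems (10) are infeasible.

## 5 A variant with a linear rate

Theorem 2.1 permits a cut at any point of the localization set. We use this freedom to guide the cuts by the center-of-gravity method of Levin [14] and Newman [18]. We need Grünbaum's inequality [10]: a closed half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

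Let $\mathbb{B}(z,r)$ denote the closed ball in $\mathbb{R}^{2n}$ with center $z$ and radius $r$.

**Algorithm 2**

0. (Initialization) Choose $z^0$ and $C_0$ as in Algorithm 1, and $R>0$ with $C_0\subseteq\mathbb{B}(z^0,R)$. Set $C=C_0$ and $j=0$.

1. (New stage) Set $r_j=2R\exp(-2^j)$ and $E=\mathbb{B}(z^0,2R)$.

2. (Cuts) Repeat the following $5n2^j$ times.
   - Let $c$ be the centroid of $E$, and compute $p=\Pi_C(c)$.
   - Replace $C$ with $\{z\in C:\ell(z;p)\le0\}$, and compute $p'=\Pi_C(c)$.
   - If $\|p'-c\|\le r_j$, record $p'$ and set $d=c-z^0$. Otherwise set $d=c-p'$.
   - If $d=0$, go to step 3. Otherwise replace $E$ with $\{z\in E:\langle d,z-c\rangle\le0\}$.

3. (New iterate) Let $w^j$ be a point nearest to $z^0$ among those recorded in this stage. Increase $j$ by one and go to step 1, keeping the current set $C$.

**Theorem 5.1.** Let $H=\mathbb{R}^n$. Assume (A1), (A2) and (B), and let an admissible initial family be given. Then Algorithm 2 is well defined, and the whole sequence $\{w^j\}$ converges to a solution of GVI. After $m\ge10n$ projections, the iterate of the last completed stage satisfies

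$$g(w^j)\le2R^2\exp\Big(-\frac{m}{20n}\Big).\tag{13}$$

*Proof.* The sets $C$ generated in step 2 do not depend on the points $w^j$. They are nested, and by Theorem 2.1 they are nonempty, compact and convex. Their intersection $C_\infty$ is therefore nonempty, compact and convex. Put $z^*=\Pi_{C_\infty}(z^0)$.

We claim that each stage $j$ records a point at a step whose centroid satisfies

$$\|c-z^0\|\le\|z^*-z^0\|+r_j.\tag{14}$$

If the stage ends with $d=0$, then a point was recorded with $c=z^0$, and the claim holds.

Otherwise, note that $r_j\le R$, so $E$ initially contains $\mathbb{B}(z^*,r_j)$. At the end of the stage, the ratio of the volume of $E$ to the volume of this ball is at most

$$(1-1/e)^{5n2^j}\,e^{2n2^j}<1.$$

Some step therefore removes a point $z\in\mathbb{B}(z^*,r_j)$ from $E$.

At a step that records nothing, $d=c-p'$ and $\|d\|>r_j$. Since $z^*\in C$, we have $\langle d,z^*-p'\rangle\le0$, and hence

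$$\langle d,z-c\rangle\le r_j\|d\|-\|d\|^2<0.$$

Such a step cannot remove $z$. Thus $z$ is removed at a recording step, where $\langle c-z^0,z-c\rangle>0$. This gives $\|c-z^0\|<\|z-z^0\|$, and (14) follows.

Consequently $w^j$ is defined, and

$$\|w^j-z^0\|\le\|z^*-z^0\|+2r_j.$$

Each set $C$ generated by the algorithm contains all but finitely many of the points $w^j$. Every cluster point of the bounded sequence $\{w^j\}$ thus belongs to $C_\infty$ and is no farther from $z^0$ than $z^*$ is. By uniqueness of the projection, $w^j\to z^*$.

For a point $p'$ recorded in stage $j$, apply (4), and then (5) to the set $C$ before the cut. This gives

$$g(p')\le\tfrac12\|p'-p\|^2\le\tfrac12\|p'-c\|^2\le\tfrac12r_j^2.$$

Hence $g(w^j)\le2R^2\exp(-2^{j+1})$. By lower semicontinuity $g(z^*)=0$, so $z^*$ solves GVI.

Stage $j$ uses at most $10n2^j$ projections. If it is the last stage completed after $m\ge10n$ projections, then $m<10n2^{j+2}$. Therefore $2^{j+1}>m/(20n)$, which proves (13). □

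**Remark 5.1.** Centroids are expensive to compute, but they can be avoided. After each cut, replace $E$ with the smallest ellipsoid containing the remaining half-ellipsoid. This update is explicit and multiplies the volume by at most $\exp(-1/(4n+2))$ [9]. With $13n^22^j$ repetitions in stage $j$, the same proof gives convergence of the whole sequence. The bound becomes $2R^2\exp(-m/(52n^2))$ for $m\ge26n^2$.
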